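# Sharp Limits for Pure Differentially Private Fréchet Means on Hadamard Manifolds of Finite Positive Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order in the data radius, the minimax error of releasing a Fréchet mean under ε-Differential Privacy (DP) on any Hadamard manifold of finite positive entropy $h$. For $n$ records in a ball of radius $r$ with worst-case center, and fixed $\varepsilon\le1$, this error is $(r-n\varepsilon/h)_++o(r)$. It falls to $O(\log r)$ once $n\varepsilon$ exceeds $hr$ by any fixed factor. Mechanisms that perturb the mean according to its sensitivity $2r/n$ need twice as many records, to first order. On hyperbolic space, with $n$ proportional to $r$, the Exponential-Wrapped Laplace mechanism has worst-case error at least $2r-o(r)$ for every footpoint. We also find the first-order minimax error for symmetric positive definite matrices with eigenvalues in a given interval, when $n$ is proportional to the logarithmic length of the interval. The upper bounds use a new mechanism built from Exponential-Wrapped Gaussian releases at moving footpoints. We do not claim that it is computationally efficient.

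## 1 Introduction

Diffusion tensors and covariance descriptors of medical images are Symmetric Positive Definite Matrices (SPDM), and they are commonly averaged by taking a Fréchet mean (Pennec et al., 2019). When each matrix describes a patient, Differential Privacy (DP) (Dwork et al., 2006) limits what the published mean can reveal. One would like to know how much accuracy this protection must cost.

Reimherr et al. (2021) introduced the Riemannian Laplace mechanism for this task. Anonymous (n.d.) proposed Exponential-Wrapped mechanisms, which add noise in the tangent space at a public footpoint of a Hadamard manifold. For $n$ records in a ball of radius $r$ in dimension $d$, their error bound under ε-DP is
$$\frac{2rd}{n\varepsilon}+2r,\tag{1}$$
and they ask how best to choose the footpoint. Later work treats inference under Gaussian DP (Jiang et al., 2026) and diffusion mechanisms under Rényi DP (Chang et al., 2026).

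The standard lower bounds for ε-DP count well-separated possible answers (Hardt & Talwar, 2010). The closest general result we know is due to Boedihardjo et al. (2024), who match such bounds for releasing a point of a metric space, up to constant factors in the error and the privacy budget. In negative curvature these constants are decisive: we show that doubling the budget can reduce the error from a multiple of $r$ to $O(\log r)$. To our knowledge, the constant for the Fréchet mean has not been determined before.

Our results, for fixed $\varepsilon\in(0,1]$, are the following.

- On every Hadamard manifold of entropy $0<h<\infty$, the minimax error for the worst ball of radius $r$ is $(r-n\varepsilon/h)_++o(r)$, uniformly in $n$. On hyperbolic space and the SPDM space this holds for every ball, with remainder $O(\sqrt{r\log r})$.
- Among mechanisms that perturb the mean according to its sensitivity $2r/n$, the answer is $(r-n\varepsilon/(2h))_++o(r)$. On hyperbolic space with $n$ proportional to $r$, no footpoint improves the term $2r$ in (1) to first order.
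- For $m\times m$ matrices with eigenvalues in $[e^{-L},e^L]$, the minimax error is at least $2\sqrt{q/m}\,(L-n\varepsilon/q)_+$, where $q=\lfloor m^2/4\rfloor$. This is attained to first order as $L\to\infty$ with $n$ proportional to $L$.

Matching the lower bounds requires removing two separate factors of two. The first comes from the normalizing constant of the exponential mechanism (McSherry & Talwar, 2007). We remove it in Section 3, after the background in Section 2. The second comes from the sensitivity $2r/n$, which charges equally for deleting a record and for inserting its replacement. Section 4 shows that deletions cost almost nothing. Section 5 treats eigenvalue constraints, and the Appendix contains the proofs.

## 2 Background Materials

### 2.1 Riemannian Geometry

Let $\mathcal M$ be a $d$-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of non-positive sectional curvature. Write $B_t(x)$ for a closed ball. We use three standard facts (Bridson & Haefliger, 1999, Chapters II.1–II.2; Sturm, 2003, Sections 4 and 6).

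- **(H1)** $\operatorname{Log}_p$ is 1-Lipschitz, and $\|\operatorname{Log}_px\|=d(p,x)$.
- **(H2)** For $\lambda\in[0,1]$, the map $x\mapsto\operatorname{Exp}_p(\lambda\operatorname{Log}_px)$ is $\lambda$-Lipschitz.
- **(H3)** For a finitely supported probability measure $\pi$, the function $\sum_y\pi(y)d(\cdot,y)^2$ has a unique minimizer $\bar\pi$, the **Fréchet mean**. It is the only point $x$ with $\sum_y\pi(y)\operatorname{Log}_xy=0$. For every $z$, and every coupling $(X,X')$ of $\pi$ and $\pi'$,
$$d(\bar\pi,z)^2\le\mathbb E\,d(X,z)^2,\qquad d(\bar\pi,\bar\pi')\le\mathbb E\,d(X,X').$$

A set is $s$-separated if its distinct points are at distance at least $s$. Let $N(t,s)$ be the supremum of the sizes of $s$-separated subsets of balls of radius $t$, and put $N(t)=N(t,1)$.

**Definition 2.1** (Entropy). *If $N(t)<\infty$ for all $t$, we say that $\mathcal M$ has finite entropy, and its **entropy** is $h=\lim_{t\to\infty}t^{-1}\log N(t)$.*

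**Lemma 2.1.** *If $N(t)<\infty$ for all $t$, this limit exists and is finite. Moreover, for $t,u\ge0$ and $0<s\le1$,*
$$N(t+u)\le N(2)N(t)N(u),\qquad N(t)\ge \frac{e^{ht}}{N(2)},\qquad N(t,s)\le N(t)\,N(2)^{\lceil\log_2(1/s)\rceil}.$$

*Proof.* Given in Appendix A.1.1. □

Suppose $V(t)=\sup_x\operatorname{vol}B_t(x)$ is finite for all $t$, as it is when the Ricci curvature is bounded below. Balls in $\mathcal M$ have at least their Euclidean volume, so $V(t)/V(1)\le N(t)\le C_dV(t+\frac12)$. Hence $h$ is the exponential growth rate of volume. Hyperbolic space $\mathbb H^d$ has $h=d-1$, and the SPDM space $\mathcal P_m$ has $h=\sqrt{m(m^2-1)/12}$ (see Section 5.1). In both, $N(t)\le C(1+t)^de^{ht}$.

### 2.2 Differential Privacy

Datasets are $n$-tuples, and $\mathcal D\simeq\mathcal D'$ means that they differ in one entry. A summary $f$ has sensitivity at most $\Delta$ if $d(f(\mathcal D),f(\mathcal D'))\le\Delta$ whenever $\mathcal D\simeq\mathcal D'$.

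**Definition 2.2** (Dwork et al., 2006). *A mechanism with output laws $P_{\mathcal D}$ is **ε-DP** if $P_{\mathcal D}\le e^\varepsilon P_{\mathcal D'}$ as measures whenever $\mathcal D\simeq\mathcal D'$.*

For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. Between Gaussians with means $v,v'$ and covariance $s^2\mathbf I$, it equals $\alpha\|v-v'\|^2/(2s^2)$. Bounds on it add under adaptive composition and survive post-processing (Mironov, 2017).

## 3 Differential Privacy at the Packing Rate

In this section $\simeq$ may be any symmetric relation, and $f$ is an $\mathcal M$-valued summary with bounded range and sensitivity at most $\Delta$. Fix a maximal $\Delta$-separated set $\mathcal G\subset\mathcal M$, and suppose that $a,b\ge0$ satisfy
$$|\mathcal G\cap B_t(x)|\le e^{a+bt}\quad\text{for all }x\in\mathcal M,\ t\ge0.\tag{2}$$
Let $[x]$ be a nearest point of $\mathcal G$, with ties broken by a fixed enumeration, so that $d(x,[x])\le\Delta$. Let $\mathcal Y$ be the finite set of all values $[f(\mathcal D)]$.

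### 3.1 Exponential-Wrapped Gaussian Mechanism with a Moving Footpoint

By (H1), a noisy release of $\operatorname{Log}_py$ has a privacy guarantee that does not depend on $p$. This is the basis of the mechanisms of Anonymous (n.d.), and it allows us to choose each footpoint from the earlier releases.

**Algorithm 1** (Moving footpoint)

**Input:** a private point $y_*\in\mathcal Y$, and parameters $\rho>0$, $\beta\in(0,1)$.

1. Set $R_0=\Delta+16b/\rho+4\sqrt{(2+a+\log(1/\beta))/\rho}$. Fix a public point $c$ and an integer $J\ge1$ with $\mathcal Y\subseteq B_{2^JR_0}(c)$.
2. For $j=J,J-1,\dots,1$:
   - Set $S=2^jR_0$, $\ \sigma_j^{-2}=16\big(1+a+bS+3\log(2^j/\beta)\big)/S^2$, $\ T=\lceil8S^4/\sigma_j^4\rceil$ and $s^2=T\sigma_j^2$.
   - Set $W_0(y)=1$ for $y\in\mathcal G\cap B_S(c)$.
   - For $t=1,\dots,T$, let $p_t$ be the Fréchet mean of $\pi_t\propto W_{t-1}$, and write $v_t=\operatorname{Log}_{p_t}$. Draw $u_t=v_t(y_*)+s\xi_t$, with $\xi_t$ standard Gaussian on $T_{p_t}\mathcal M$. Update
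$$W_t(y)=W_{t-1}(y)\exp\Big(\frac{\langle u_t,v_t(y)\rangle-\frac12\|v_t(y)\|^2}{s^2}\Big).$$
   - Replace $c$ by the Fréchet mean of $p_1,\dots,p_T$.
3. **Return** $[c]$.

**Theorem 3.1.** *Assume (2). Let $Q_y$ be the output law on input $y$, and put $R=R_0+\Delta$. For all $y,y'\in\mathcal Y$ and $\alpha>1$,*
$$D_\alpha(Q_y\|Q_{y'})\le\alpha\rho\,d(y,y')^2,\qquad Q_y(B_R(y))\ge1-\beta.$$

*Proof.* Given in Appendix A.1.2. □

The algorithm combines multiplicative weights (Hardt & Rothblum, 2010) with successively smaller confidence balls (Biswas et al., 2020). Taking logarithms at a barycenter to obtain centered vectors is familiar from work on spectral gaps (Izeki & Nayatani, 2005).

### 3.2 Envelope Mechanism

Let $\ell_{\mathcal D}(y)$ be the least number of adjacency steps from $\mathcal D$ to a dataset $\mathcal D'$ with $[f(\mathcal D')]=y$. This is the inverse sensitivity of Asi & Duchi (2020).

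**Definition 3.1** (Envelope Mechanism). *Given $\varepsilon,\eta\in(0,1]$ and $A\ge1$, put*
$$\gamma=\frac{\eta\varepsilon}3,\quad\varepsilon_1=\varepsilon-\gamma,\quad A_1=\frac{2A}\gamma,\quad K=\frac2\gamma\log\frac{2A_1}\gamma,\quad\rho=\frac{\varepsilon_1}{36K\Delta^2},\quad\beta=\frac\gamma4 .$$
*With $Q_y$ and $R$ from Theorem 3.1, the **Envelope mechanism** outputs $z\in\mathcal G$ with probability proportional to*
$$g_{\mathcal D}(z)=\max_{y\in\mathcal Y}\ e^{-\varepsilon_1\ell_{\mathcal D}(y)}\,Q_y(z)\,\mathbf 1\{d(y,z)\le R\}.$$

**Theorem 3.2.** *Assume (2), and suppose that for every $\mathcal D$ and every integer $k\ge0$,*
$$|\{y\in\mathcal Y:\ell_{\mathcal D}(y)\le k\}|\le A\,e^{(1-\eta)\varepsilon k}.\tag{3}$$
*Then the Envelope mechanism is ε-DP. For an absolute constant $C$, its output $Y$ satisfies*
$$\mathbb E\,d(Y,f(\mathcal D))\le C\Big(1+\frac{b\Delta}\varepsilon\Big)\frac{\Delta}{\eta\varepsilon}\Big(1+a+\log\frac A{\eta\varepsilon}\Big).$$

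*Proof.* Given in Appendix A.1.3. □

The inverse sensitivity mechanism uses weights $e^{-\varepsilon\ell_{\mathcal D}/2}$, so its usual analysis needs a growth rate below $\varepsilon/2$ in (3). Borgs et al. (2018) use a Lipschitz envelope of densities to extend private algorithms, and also lose a factor of two when normalizing. Here the laws $Q_y$ overlap so heavily that their envelope has total mass nearly one, and normalizing costs only $\gamma$. Other conversions to pure DP appear in Bun & Steinke (2016) and Lin et al. (2025).

**Remark 1.** *The set $\mathcal Y$ can be exponentially large, and $\ell_{\mathcal D}$ is defined by an optimization over datasets. We use the mechanism to identify the best possible error and make no claim about running time.*

## 4 Differentially Private Fréchet Mean and Optimal Utility

### 4.1 Differentially Private Fréchet Mean

**Assumption 1.** *The $n$ records lie in a public ball $B_r(m_0)$.*

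Let $\bar x(\mathcal D)$ be the sample Fréchet mean. By (H3), changing $k$ records moves it by at most $2rk/n$. A ball of that radius can contain about $e^{2hrk/n}$ separated points. The next lemma shows that the reachable means are covered by polynomially many balls of about half that radius.

**Lemma 4.1.** *Under Assumption 1, for every $\mathcal D$ and $\Delta>0$ there is a set $\mathcal C\subset\mathcal M$ with*
$$|\mathcal C|\le\big((n+1)(\lceil2rd/\Delta\rceil+1)\big)^{d+1}$$
*such that the Fréchet mean of every probability measure supported on $\mathcal D\cup\{m_0\}$ is within $\Delta$ of $\mathcal C$. If $\mathcal D'$ differs from $\mathcal D$ in at most $k$ entries, then $\bar x(\mathcal D')$ is within $rk/n+\Delta$ of $\mathcal C$.*

*Proof.* Given in Appendix A.1.4. □

Our estimator applies the Envelope mechanism to the shrunken mean
$$f(\mathcal D)=\operatorname{Exp}_{m_0}\big(\lambda\operatorname{Log}_{m_0}\bar x(\mathcal D)\big).\tag{4}$$
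Its reachable values grow at rate at most $\lambda hr/n$ per changed record, and its bias is at most $(1-\lambda)r$. We take $\lambda\le1$ as large as this growth bound and (3) allow.

### 4.2 Matching Utility Bounds

Define the minimax error and a remainder term by
$$\mathcal R(r,n,\varepsilon)=\sup_{m_0}\ \inf_{\varepsilon\text{-DP}}\ \sup_{\mathcal D\in B_r(m_0)^n}\mathbb E\,d(Y,\bar x(\mathcal D)),$$
$$w=\log\frac r\varepsilon+\sup_{0\le t\le r}\big(\log N(t)-ht\big).$$
On a homogeneous manifold all centers $m_0$ are equivalent. For fixed ε we always have $w=o(r)$. On $\mathbb H^d$ and $\mathcal P_m$ we have $w=O(\log(r/\varepsilon))$.

**Theorem 4.1** (Minimax Error). *Let $\mathcal M$ be a Hadamard manifold of entropy $0<h<\infty$. There is a constant $C$, depending only on $\mathcal M$, such that for all $r\ge3$, $n\ge1$ and $\varepsilon\in(0,1]$,*
$$\Big(r-\frac{n\varepsilon}h\Big)_+-Cw\ \le\ \mathcal R(r,n,\varepsilon)\ \le\ \Big(r-\frac{n\varepsilon}h\Big)_++C\sqrt{rw}.\tag{5}$$
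*If in addition $n\varepsilon\ge(1+\theta)hr$ with $\theta\in(0,1]$, then $\mathcal R(r,n,\varepsilon)\le C_\theta\log(r/\varepsilon)$, where $C_\theta$ depends only on $\mathcal M$ and $\theta$.*

*Proof.* Given in Appendix A.1.5. □

To first order, each record reduces the error by $\varepsilon/h$ until $n\varepsilon$ reaches $hr$.

We next compare this with existing mechanisms. An **output perturbation** samples from $P_{\bar x(\mathcal D)}$, where $P_x\le e^\varepsilon P_{x'}$ for all $x,x'\in B_r(m_0)$ with $d(x,x')\le2r/n$. The Riemannian Laplace and Exponential-Wrapped Laplace mechanisms both have this form.

**Theorem 4.2.**

1. *Under the hypotheses of Theorem 4.1, if the infimum is restricted to output perturbations, then (5) holds with $n\varepsilon/(2h)$ in place of $n\varepsilon/h$ on both sides.*
2. *Let $\mathcal M=\mathbb H^d$ with $d\ge2$, and let $r\to\infty$ with $n\varepsilon/r\to\tau\in(0,\infty)$. For every choice of footpoint, the Exponential-Wrapped Laplace mechanism with rate $2r/(n\varepsilon)$ has worst-case expected error at least $(2-o(1))r$.*

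*Proof.* Given in Appendix A.1.6. □

For example, take $n\varepsilon\sim1.5\,hr$ on $\mathbb H^d$, with ε fixed. The Exponential-Wrapped Laplace mechanism with its best footpoint has error $(2+o(1))r$. The best output perturbation has error $(\frac14+o(1))r$. The best mechanism has error $O(\log r)$.

## 5 Eigenvalue Constraints

The covariance descriptors in Anonymous (n.d.) have eigenvalues in a known interval, and the resulting set is enclosed there in a geodesic ball. Here we work with the eigenvalue constraint itself.

### 5.1 SPDM Space

For $m\ge2$, the affine-invariant and Thompson distances on $\mathcal P_m$ are
$$d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F,\qquad d_\infty(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_{\rm op}.$$
Both are invariant under congruence, and $d_\infty\le d$. In terms of the log-eigenvalues $u\in\mathbb R^m$, Riemannian volume has density proportional to
$$\prod_{i<j}\sinh(|u_i-u_j|/2)\tag{6}$$
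(Said et al., 2017). Maximizing $\sum_{i<j}|u_i-u_j|/2$ over $\|u\|_2\le1$ gives the value of $h$ stated in Section 2.1. Over $\|u\|_\infty\le1$ the maximum is attained at a vertex and equals $q=\lfloor m^2/4\rfloor$.

### 5.2 Optimal Utility

**Theorem 5.1.** *Let $\mathcal R_L(n,\varepsilon)$ be the minimax expected error, in the distance $d$, of an ε-DP Fréchet mean of $n$ matrices in $\mathcal P_m$ with eigenvalues in $[e^{-L},e^L]$. For all $L,\varepsilon>0$ and $n\ge1$,*
$$\mathcal R_L(n,\varepsilon)\ge2\sqrt{\frac qm}\Big(L-\frac{n\varepsilon}q\Big)_+.\tag{7}$$
*If $m$ and $\varepsilon\in(0,1]$ are fixed, and $L\to\infty$ with $n\varepsilon/L\to\tau\in(0,\infty)$, then*
$$\frac{\mathcal R_L(n,\varepsilon)}L\longrightarrow2\sqrt{\frac qm}\Big(1-\frac\tau q\Big)_+.$$

*Proof.* Given in Appendix A.1.7. □

Multiplication by a positive scalar is an isometry, so the theorem covers any eigenvalue interval. The experiment in Anonymous (n.d.) uses $m=5$ and the interval $[10^{-6},\,5\cdot255^2+10^{-6}]$, giving $q=6$ and $L\approx13.25$. Over all matrices obeying these bounds, with $n=400$ and $\varepsilon=0.1$, every mechanism has worst-case error above $14$.

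## 6 Conclusions and Future Directions

On Hadamard manifolds of finite positive entropy, the entropy alone determines the first-order minimax error of ε-DP Fréchet means in large balls. A fixed footpoint can miss this error by about $2r$, and output perturbation loses a factor of two in sample size.

We leave three questions open: whether the optimum can be attained efficiently, what the true order of the remainder in (5) is, and what the corresponding constants are under Gaussian and Rényi DP.

## References

Anonymous. Exponential-wrapped mechanisms for differential privacy on Hadamard manifolds. Manuscript, n.d.

H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

S. Biswas, Y. Dong, G. Kamath, and J. Ullman. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

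C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

X. Chang, Y. Jiang, C. Mostajeran, and Q. Hu. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.

Y. Chikuse. The matrix angular central Gaussian distribution. *J. Multivariate Anal.*, 33, 1990.

G. Corach, H. Porta, and L. Recht. Convexity of the geodesic distance on spaces of positive operators. *Illinois J. Math.*, 38, 1994.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

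M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

H. Izeki and S. Nayatani. Combinatorial harmonic maps and discrete-group actions on Hadamard spaces. *Geom. Dedicata*, 114, 2005.

Y. Jiang, X. Chang, and Q. Hu. Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762, 2026.

J. Lawson and Y. Lim. Monotonic properties of the least squares mean. *Math. Ann.*, 351, 2011.

Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

X. Pennec, S. Sommer, and T. Fletcher. *Riemannian Geometric Statistics in Medical Image Analysis*. Academic Press, 2019.

M. Reimherr, K. Bharath, and C. Soto. Differential privacy over Riemannian manifolds. *NeurIPS*, 2021.

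S. Said, L. Bombrun, Y. Berthoumieu, and J. Manton. Riemannian Gaussian distributions on the space of symmetric positive definite matrices. *IEEE Trans. Inf. Theory*, 63, 2017.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338, 2003.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Lemma 2.1

The balls of radius $u+1$ around a maximal 1-separated subset of $B_t(x)$ cover $B_{t+u}(x)$. Hence $N(t+u)\le N(t)N(u+1)$. The same inequality gives $N(u+1)\le N(u)N(2)$, which proves the first bound.

The function $\log(N(2)N(t))$ is therefore subadditive and nondecreasing. By Fekete's lemma, its ratio to $t$ converges to the infimum of that ratio. This gives the existence of $h$ and the second bound.

Covering by a maximal separated set also gives $N(t,s)\le N(t,2s)N(2s,s)$. For $s\le1$, the inverse of the map in (H2) with $\lambda=s$ sends $B_{2s}(p)$ onto $B_2(p)$ and expands distances by at least $1/s$. So $N(2s,s)\le N(2)$. Iterating over dyadic scales proves the third bound. □

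#### A.1.2 Proof of Theorem 3.1

**Privacy.** Each footpoint is determined by earlier releases. By (H1), one release in stage $j$ has Rényi divergence at most $\alpha d(y,y')^2/(2T\sigma_j^2)$. The total is at most $\frac\alpha2d(y,y')^2\sum_j\sigma_j^{-2}$. Using $\sum_{j\ge1}4^{-j}=\frac13$ and $\sum_{j\ge1}j4^{-j}=\frac49$, we get
$$\sum_j\sigma_j^{-2}\le16\Big(\frac{2+a+\log(1/\beta)}{R_0^2}+\frac b{R_0}\Big)\le2\rho.$$

**Accuracy.** Condition on the history before stage $j$, and suppose $y_*\in B_S(c)$. By (H3), $p_t\in B_S(c)$ and $\sum_y\pi_t(y)v_t(y)=0$. Thus, under $\pi_t$, the variable $\langle v_t(y_*),v_t(y)\rangle$ is centered and bounded in absolute value by $4S^2$.

Write $\Sigma_t=\sum_yW_t(y)$. Integrating over $\xi_t$ and applying Hoeffding's lemma gives
$$\mathbb E\Big[\frac{\Sigma_t}{\Sigma_{t-1}}\,\Big|\,u_1,\dots,u_{t-1}\Big]=\sum_y\pi_t(y)\,e^{\langle v_t(y_*),v_t(y)\rangle/s^2}\le e^{8S^4/s^4}.$$
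Since $8TS^4/s^4\le1$, it follows from (2) that $\mathbb E\,W_T(y_*)\le\mathbb E\,\Sigma_T\le e^{1+a+bS}$.

Put
$$U=\sum_t\frac{\|v_t(y_*)\|^2}{s^2},\qquad G=\sum_t\frac{\langle\xi_t,v_t(y_*)\rangle}s.$$
Then $W_T(y_*)=e^{G+U/2}$, and successive conditioning gives $\mathbb E\,e^{-G/2-U/8}=1$. By Hölder's inequality,
$$\mathbb E\,e^{U/12}=\mathbb E\big[(e^{G+U/2})^{1/3}(e^{-G/2-U/8})^{2/3}\big]\le e^{(1+a+bS)/3}.$$
By Markov's inequality, with probability at least $1-2^{-j}\beta$,
$$U\le4(1+a+bS)+12\log(2^j/\beta)=\frac{S^2}{4\sigma_j^2}.$$
On this event, (H3) shows that the new center $c'$ satisfies
$$d(c',y_*)^2\le\frac1T\sum_td(p_t,y_*)^2=\sigma_j^2U\le S^2/4,$$
which is the hypothesis for the next stage. All stages succeed with probability at least $1-\beta$. The last center is then within $R_0$ of $y_*$, and rounding adds at most $\Delta$. □

#### A.1.3 Proof of Theorem 3.2

Fix $\mathcal D$. Write $\ell=\ell_{\mathcal D}$, $y_0=[f(\mathcal D)]$ and $Z(\mathcal D)=\sum_zg_{\mathcal D}(z)$. Points with $\ell(y)=\infty$ contribute nothing and are omitted. Since $(1-\eta)\varepsilon=\varepsilon-3\gamma$, assumption (3) gives
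$$\sum_ye^{-(\varepsilon_1-\gamma)\ell(y)}\le A\sum_{k\ge0}e^{-\gamma k}\le A_1.\tag{8}$$

**The normalizing constant.** The term $y=y_0$ shows that $Z(\mathcal D)\ge1-\gamma/4$. In the other direction,
$$Z(\mathcal D)\le1+\sum_{y\ne y_0}E_y,\qquad E_y=\sum_z\big(e^{-\varepsilon_1\ell(y)}Q_y(z)-Q_{y_0}(z)\big)_+.$$
We claim that, with $k=\ell(y)\ge1$,
$$E_y\le e^{-(\varepsilon_1-\gamma)k}\,e^{-\gamma K/2}.\tag{9}$$
For $k>K$ this follows from $E_y\le e^{-\varepsilon_1k}$.

For $k\le K$, take $\alpha=1+K/k\le2K/k$. Since $d(y,y_0)\le(k+2)\Delta\le3k\Delta$, Theorem 3.1 gives
$$D_\alpha(Q_y\|Q_{y_0})\le9\alpha\rho k^2\Delta^2\le\varepsilon_1k/2.$$
Markov's inequality for $(Q_y/Q_{y_0})^{\alpha-1}$ under $Q_y$ now yields
$$Q_y\big\{z:Q_y(z)>e^{\varepsilon_1k}Q_{y_0}(z)\big\}\le e^{-(\alpha-1)\varepsilon_1k/2}=e^{-\varepsilon_1K/2}.$$
The quantity $E_y$ is at most $e^{-\varepsilon_1k}$ times this probability, and $\varepsilon_1\ge\gamma$. This proves (9).

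Combining (8) and (9) with $A_1e^{-\gamma K/2}=\gamma/2$, we obtain
$$1-\gamma/4\le Z(\mathcal D)\le1+\gamma/2.$$

**Privacy.** If $\mathcal D\simeq\mathcal D'$, then $\ell_{\mathcal D'}\le\ell_{\mathcal D}+1$, so $g_{\mathcal D}\le e^{\varepsilon_1}g_{\mathcal D'}$. Also
$$\frac{Z(\mathcal D')}{Z(\mathcal D)}\le\frac{1+\gamma/2}{1-\gamma/4}\le e^\gamma.$$
The mechanism is therefore $(\varepsilon_1+\gamma)$-DP, and $\varepsilon_1+\gamma=\varepsilon$.

**Accuracy.** We have $d(y,f(\mathcal D))\le(\ell(y)+1)\Delta$. An output farther than $R+\Delta+t$ from $f(\mathcal D)$ thus receives mass only from points with $\ell(y)>t/\Delta$. By (8),
$$\Pr\big(d(Y,f(\mathcal D))>R+\Delta+t\big)\le2\sum_{\ell(y)>t/\Delta}e^{-\varepsilon_1\ell(y)}\le2A_1e^{-\gamma t/\Delta}.$$
Hence the expected error is at most $R+\Delta+(\Delta/\gamma)(1+\log 2A_1)$.

Put $H=1+a+\log(A/(\eta\varepsilon))$. Then $\log 2A_1\le CH$ and $K\le CH/\gamma$. Since $\varepsilon_1\ge2\varepsilon/3$ and $\gamma\le\varepsilon$,
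$$R\le2\Delta+\frac{CbK\Delta^2}\varepsilon+C\Delta\sqrt{\frac{KH}\varepsilon}\le C'\Big(1+\frac{b\Delta}\varepsilon\Big)\frac{\Delta H}\gamma .$$
This gives the stated bound. □

#### A.1.4 Proof of Lemma 4.1

Put $\nu=\lceil2rd/\Delta\rceil$. Let $\mathcal C$ consist of the weighted Fréchet means of all $(d+1)$-tuples from $\mathcal D\cup\{m_0\}$, with weights that are multiples of $1/\nu$. This set satisfies the size bound.

Let $x$ be the mean of a probability measure on $\mathcal D\cup\{m_0\}$. By (H3), the origin of $T_x\mathcal M$ lies in the convex hull of the vectors $\operatorname{Log}_xy$ with $y\in\mathcal D\cup\{m_0\}$. By Carathéodory's theorem, it is a convex combination of $d+1$ of them, allowing repetitions. By (H3) again, $x$ is the Fréchet mean of those $d+1$ points with those weights.

Round the first $d$ weights down to multiples of $1/\nu$, and give the remainder to the last point. This moves mass at most $d/\nu$ over distance at most $2r$. By (H3) the mean moves by at most $\Delta$, and it now lies in $\mathcal C$.

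For the last assertion, form $\mathcal D''$ by placing $m_0$ in every entry where $\mathcal D$ and $\mathcal D'$ differ. Then $\bar x(\mathcal D'')$ is within $\Delta$ of $\mathcal C$, and (H3) gives $d(\bar x(\mathcal D'),\bar x(\mathcal D''))\le rk/n$. □

#### A.1.5 Proof of Theorem 4.1

Constants $C$ depend only on $\mathcal M$. Note that $w\ge\log(r/\varepsilon)\ge1$.

**Lower bound.** Choose $m_0$ and a 1-separated set $F\subseteq B_r(m_0)$ of size $N(r)$. Let $P_x$ be the output law on the dataset $(x,\dots,x)$, whose mean is $x$. Privacy gives
$$P_x\le e^IP_{m_0},\qquad I=n\varepsilon.\tag{10}$$
No point lies in more than $N(t)$ of the balls $B_t(x)$, $x\in F$. For $0\le t\le r$, Lemma 2.1 therefore gives
$$\frac1{|F|}\sum_{x\in F}P_x(B_t(x))\le\frac{e^IN(t)}{N(r)}\le e^{-h(t_0-t)},\qquad t_0=r-\frac{I+w+\log N(2)}h.$$
If $t_0>0$, the expected error averaged over $F$ is at least
$$\int_0^{t_0}\big(1-e^{-h(t_0-t)}\big)\,dt\ge t_0-\frac1h.$$
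The error is also nonnegative. In all cases it is at least $(r-I/h)_+-Cw$.

**Upper bound.** Fix any center $m_0$. Let $\eta\in(0,\frac12]$ and $h'\in[h,2h]$. Let $w'\ge\log(r/\varepsilon)$ be such that $N(t)\le e^{w'+h't}$ for $t\le r$. Define $f$ by (4), with
$$\lambda=\min\Big\{1,\frac{(1-\eta)n\varepsilon}{h'r}\Big\},\qquad\Delta=\frac{2\varepsilon}h.$$
By (H2) and (H3), $f$ has sensitivity at most $2\lambda r/n\le\Delta$. Lemma 2.1 gives
$$N(t+2\Delta,\Delta)\le(C/\varepsilon)^CN(t).\tag{11}$$
Since $N(t)\le Ce^{2ht}$, condition (2) holds with $b=2h$ and $a=C\log(e/\varepsilon)$. In particular $b\Delta/\varepsilon=4$.

We verify (3) with $\log A\le Cw'$, in two cases.

*Case $n\le8hr/\varepsilon$.* It suffices to consider $k\le n$. By Lemma 4.1 and (H2), the points with $\ell_{\mathcal D}\le k$ lie in $|\mathcal C|$ balls of radius $\lambda rk/n+2\Delta$. Here $\log|\mathcal C|\le C\log(r/\varepsilon)$. By (11), the number of such points is at most
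$$|\mathcal C|\,(C/\varepsilon)^C\,e^{w'+h'\lambda rk/n}\le e^{Cw'}e^{(1-\eta)\varepsilon k}.$$

*Case $n>8hr/\varepsilon$.* The points lie in a single ball of radius $2rk/n+\Delta$. By (2), their number is at most $e^{a+4}e^{\varepsilon k/2}$.

Applying Theorem 3.2 and adding the bias $(1-\lambda)r$, we obtain
$$\mathcal R(r,n,\varepsilon)\le\Big(r-\frac{(1-\eta)n\varepsilon}{h'}\Big)_++\frac{C(w'+\log(1/\eta))}\eta.\tag{12}$$

To prove (5), suppose first that $w\le r/4$. Take $h'=h$, $w'=w$ and $\eta=\sqrt{w/r}$. The first term of (12) is at most $(r-n\varepsilon/h)_++\eta r$, and $\log(1/\eta)\le w$, so (5) follows. If $w>r/4$, the constant output $m_0$ has error at most $r\le2\sqrt{rw}$.

Finally, suppose $n\varepsilon\ge(1+\theta)hr$. Take $\eta=\theta/3$, $h'=(1+\theta/3)h$ and
$$w'=\log(r/\varepsilon)+\sup_{t\ge0}\big(\log N(t)-h't\big).$$
The supremum is finite and depends only on $\mathcal M$ and $\theta$. Since $(1-\theta/3)(1+\theta)\ge1+\theta/3$, the first term of (12) vanishes. The second is at most $C_\theta\log(r/\varepsilon)$. □

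#### A.1.6 Proof of Theorem 4.2

**Part 1.** The geodesic from $m_0$ to any $x\in B_r(m_0)$ splits into $\lceil n/2\rceil$ pieces of length at most $2r/n$. For an output perturbation, (10) therefore holds with $I=\varepsilon\lceil n/2\rceil\le n\varepsilon/2+1$. The lower bound follows as in Appendix A.1.5.

For the upper bound, we may again assume $w\le r/4$, and we put $\eta=\sqrt{w/r}$. Apply Theorem 3.2 with the points of $B_r(m_0)$ as datasets, two points being adjacent if their distance is at most $2r/n$. Use
$$f(x)=\operatorname{Exp}_{m_0}(\lambda\operatorname{Log}_{m_0}x),\qquad\lambda=\min\Big\{1,\frac{(1-\eta)n\varepsilon}{2hr}\Big\},$$
with the same $\Delta,a,b$ as before. The rounded values reachable in $k$ steps lie in a ball of radius $\min\{2\lambda rk/n,\,r\}+\Delta$. By (11), condition (3) holds with $\log A\le Cw$. The error is at most
$$(1-\lambda)r+\frac{Cw}\eta\le\Big(r-\frac{n\varepsilon}{2h}\Big)_++C'\sqrt{rw}.$$

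**Part 2.** Given the footpoint $p_0$, choose $x\in B_r(m_0)$ with $u=d(p_0,x)\ge r$, and place all records at $x$. The output is $Y=\operatorname{Exp}_{p_0}(\operatorname{Log}_{p_0}x+\xi)$, where $\xi$ has density proportional to $e^{-\|\xi\|/\sigma}$ and $\sigma\to2/\tau$.

Let $\xi_\perp$ be the component of $\xi$ orthogonal to $\operatorname{Log}_{p_0}x$. With probability $1-o(1)$, uniformly in $p_0$, we have $\|\xi\|\le\log r$ and $\|\xi_\perp\|\ge1/r$. On this event $v=d(p_0,Y)\ge r-\log r$, and the angle $\psi$ between $x$ and $Y$ at $p_0$ satisfies $\sin\psi\ge1/(rv)$. The hyperbolic law of cosines gives
$$\cosh d(x,Y)=\cosh(u-v)+(1-\cos\psi)\sinh u\sinh v\ge\frac{\sinh u\sinh v}{2r^2v^2}.$$
Hence $d(x,Y)\ge u+v-2\log(rv)-O(1)\ge2r-O(\log r)$ on this event. □

#### A.1.7 Proof of Theorem 5.1

**Lower bound.** Let $j=\lfloor m/2\rfloor$, so that $j(m-j)=q$. For an $m\times j$ matrix $V$ with orthonormal columns, put
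$$X_V=e^LVV^\top+e^{-L}(\mathbf I-VV^\top),\qquad\varphi_V(Y)=-\log\det(V^\top Y^{-1}V)-\frac jm\log\det Y.$$
Direct substitution gives $\varphi_V(X_V)=2Lq/m$.

The tangent vector $Y^{1/2}EY^{1/2}$ at $Y$ has norm $\|E\|_F$. The derivative of $\varphi_V$ along it is $\operatorname{tr}((\Pi-\frac jm\mathbf I)E)$, where $\Pi$ is the orthogonal projection onto the range of $Y^{-1/2}V$. Since $\|\Pi-\frac jm\mathbf I\|_F^2=q/m$, we obtain
$$d(Y,X_V)\ge\sqrt{m/q}\,\big(2Lq/m-\varphi_V(Y)\big).\tag{13}$$

For each $Y\in\mathcal P_m$, the function
$$V\mapsto e^{m\varphi_V(Y)/2}=\det(Y)^{-j/2}\det(V^\top Y^{-1}V)^{-m/2}$$
is a probability density with respect to the uniform law of $V$. It is the matrix angular central Gaussian density of Chikuse (1990).

Let $P_X$ be the output law on $(X,\dots,X)$. By Tonelli's theorem, some $V$ satisfies $\int e^{m\varphi_V/2}\,dP_{\mathbf I}\le1$. Privacy gives $\int e^{m\varphi_V/2}\,dP_{X_V}\le e^{n\varepsilon}$, and Jensen's inequality gives $\int\varphi_V\,dP_{X_V}\le2n\varepsilon/m$. Integrating (13) proves (7).

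**Upper bound.** Write $X\#_tY$ for the point at fraction $t$ of the geodesic from $X$ to $Y$. By Corach et al. (1994),
$$d_\infty(X\#_tY,X'\#_tY')\le(1-t)\,d_\infty(X,X')+t\,d_\infty(Y,Y').\tag{14}$$
In particular, $X\mapsto X^\lambda$ is $\lambda$-Lipschitz for $d_\infty$ when $\lambda\in[0,1]$.

For independent uniform indices $i_k$, the sequence $S_1=X_{i_1}$, $S_k=S_{k-1}\#_{1/k}X_{i_k}$ converges in $L^2$ to the sample Fréchet mean (Sturm, 2003, Theorem 4.7). As in Lawson & Lim (2011), we use the same indices for two datasets. Applying (14) inductively and taking expectations and limits gives
$$d_\infty(\bar x(\mathcal D),\bar x(\mathcal D'))\le\frac1n\sum_id_\infty(X_i,X_i').\tag{15}$$
Comparison with the constant dataset $\mathbf I$ shows that $\bar x$ has eigenvalues in $[e^{-L},e^L]$.

Fix $\eta\in(0,\frac12]$. Constants below may depend on $m,\varepsilon,\eta,\tau$. Put
$$\varepsilon'=(1-\eta)\varepsilon,\qquad\lambda=\min\Big\{1,\frac{(1-\eta)n\varepsilon'}{qL}\Big\},\qquad f(\mathcal D)=\bar x(\mathcal D)^\lambda.$$
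The data lie in $B_{\sqrt mL}(\mathbf I)$, so $f$ has sensitivity at most $\Delta=2\sqrt m\,\varepsilon/q$. Condition (2) holds with constant $a$ and $b$.

Take $\mathcal C$ and $\mathcal D''$ as in the proof of Lemma 4.1, with $m_0=\mathbf I$. Then $|\mathcal C|=L^{O(1)}$, and (15) gives $d_\infty(\bar x(\mathcal D'),\bar x(\mathcal D''))\le Lk/n$. For $k\le n$, the points with $\ell_{\mathcal D}\le k$ therefore lie in $|\mathcal C|$ Thompson balls of radius $\lambda Lk/n+2\Delta$.

By (6), a Thompson ball of radius $t$ has volume at most $Ct^me^{qt}$. The open Riemannian balls of radius $\Delta/2$ around the points of $\mathcal G$ are disjoint and have equal volume. Since $d_\infty\le d$, a Thompson ball of radius $t$ contains at most $C(1+t)^me^{qt}$ points of $\mathcal G$.

As $q\lambda L/n\le(1-\eta)\varepsilon'$, condition (3) holds for the budget $\varepsilon'$ with $A=L^{O(1)}$. Theorem 3.2 gives an $\varepsilon'$-DP output $Y$ with $\mathbb E\,d(Y,\bar x^\lambda)=O(\log L)$.

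It remains to restore the determinant. By (15), $\zeta=\frac1m\log\det\bar x$ has sensitivity at most $2L/n$. The scalar Laplace mechanism gives an $\eta\varepsilon$-DP estimate $\tilde\zeta$ with $\mathbb E|\tilde\zeta-\zeta|=O(1)$. We release $e^{(1-\lambda)\tilde\zeta}Y$, which is ε-DP by composition. Its distance from $\bar x$ is at most
$$d(Y,\bar x^\lambda)+\sqrt m\,|\tilde\zeta-\zeta|+(1-\lambda)\|\log\bar x-\zeta\mathbf I\|_F.$$
The last norm is a convex function of the log-eigenvalues in $[-L,L]^m$. Its maximum is attained at a vertex and equals $2L\sqrt{q/m}$. Therefore
$$\limsup_{L\to\infty}\frac{\mathcal R_L(n,\varepsilon)}L\le2\sqrt{\frac qm}\Big(1-\frac{(1-\eta)^2\tau}q\Big)_+.$$
Letting $\eta\to0$ and using (7) completes the proof. □
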